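# The Minimax Regret of Profile-Based Bandits with Unknown Profiles

Claude

*Autonomous unpublished manuscript*

## Abstract

In a profile-based bandit, each of $K$ actions has a hidden profile in $\mathbb R^d$, and mean rewards are a hidden linear function of the profiles. At every step, action $i$ reveals a noisy sample of its profile with probability $p_i$. For a common probability $p$, Lamprier, Gisselbrecht and Gallinari (2018) bounded the regret by $d\sqrt{T/p}$ up to logarithms. We determine the minimax regret up to universal constants, for every $d$, $K$, $T$ and every vector of delivery probabilities. For a common probability it is

$$\min\Big\{T,\ \sqrt{dT\min\{d,\log(1+K/d)\}}+\sqrt{T\log(1+pK)/p}\Big\}.$$

The cost of the unknown reward parameter and the cost of the unknown profiles therefore add, and the second does not depend on the dimension. The main tool is a new algorithm, *SampLinProj*, which regresses rewards on auxiliary vectors that it learns online and uses the profile samples only to correct the bias.

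**Keywords:** Stochastic Linear Bandits, Unknown Profiles, Minimax Regret

## 1. Introduction

A bandit agent repeatedly selects one of $K$ actions and sees only the reward of its choice. Without further structure it must try every action, and its regret after $T$ steps is of order $\sqrt{KT}$. When mean rewards are linear in known $d$-dimensional vectors, called profiles, the dimension essentially replaces the number of actions.

Lamprier et al. (2018), motivated by data capture on social media, asked what remains of this gain when the profiles must be learned from occasional noisy samples. Their algorithm, SampLinUCB, handles both sources of uncertainty by optimism. In its regret bound the two costs multiply, and no lower bound was given.

We show that the costs add. Let $p_i$ be the probability that action $i$ delivers a sample at a given step, and define $\Lambda$ and $H>0$ by

$$\Lambda=d\min\{d,\log(1+K/d)\},\qquad H=\sum_{i=1}^K e^{-p_iH}. \tag{1}$$

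Our main result, Theorem 7, states that the minimax regret is of order $\min\{T,\sqrt{(\Lambda+H)T}\}$. It rests on three contributions:

- An estimator that avoids the factor $\sqrt d$ by which regression on estimated profiles can amplify their errors.
- Upper bounds with no superfluous logarithm, for arbitrary unequal delivery probabilities.
- Matching lower bounds for all values of the parameters.

Section 2 reviews earlier work. Section 3 gives the model, the algorithm and the regret bounds. The longer proofs are in the appendix.

## 2. Background: Linear Bandits with Uncertain Features

In a stochastic linear bandit, action $i\in\mathcal K=\{1,\dots,K\}$ has a profile $\mu_i\in\mathbb R^d$ and a mean reward $f_i=\mu_i^\top\beta$, where $\beta$ is unknown. An agent that plays $i_1,\dots,i_T$ has pseudo-regret

$$\hat R_T=T\max_i f_i-\sum_{t=1}^T f_{i_t}.$$

With known profiles, OFUL (Abbasi-Yadkori et al., 2011) has regret $d\sqrt T$ up to logarithms, and Wang (2026) removed the logarithms for fixed action sets. The order $d\sqrt T$ is optimal (Lattimore and Szepesvári, 2020). The order $\sqrt{dT\log(K/d)}$ for finite sets appears, with a lower bound, in Ito (2024). The quantity $\Lambda$ in (1) is thus the familiar complexity of the known-profile problem.

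With unknown profiles, Lamprier et al. (2018, Proposition 9) give the high-probability bound $O\big(d\log(T/\delta)\sqrt{T\log(T)/p}\big)$ for a common delivery probability $p$. We know of no later improvement for this model, but two general tools apply to it. MOSS (Audibert and Bubeck, 2009) ignores the samples and has regret $O(\sqrt{KT})$. Alternatively, estimated profiles can be treated as misspecified features. Lattimore et al. (2020) show that a uniform error $\alpha$ costs $\alpha\sqrt d\,T$ up to logarithms, and that the factor $\sqrt d$ is unavoidable for general errors. Here $\alpha\approx(pT)^{-1/2}$, so this route leads to $\sqrt{dT/p}$.

Other models of uncertain features concern contexts that are renewed at every step (Kirschner and Krause, 2019; Kim et al., 2023; Guo et al., 2024; Dasarathy et al., 2026). Closer to the term $H$ are bandits with random side observations (Alon et al., 2013; Kocák et al., 2016), where the rate $\sqrt{T\log(K)/p}$ appears. In those works the side observations are rewards. A profile sample cannot be converted into a reward without knowing $\beta$, and this is the difficulty we address.

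## 3. Optimal Regret with Unknown Profiles

Let $K\ge2$. At step $t$, each action $i$ enters a set $\mathcal O_t$ with probability $p_i\in[0,1]$. For $i\in\mathcal O_t$ the agent sees a sample $x_{i,t}$ from a fixed unknown distribution with mean $\mu_i$. The delivery indicators and samples of a step are mutually independent and independent of the past. The agent then selects $i_t$ and receives $r_t=f_{i_t}+\eta_t$. The noise $\eta_t$ is centered and $R$-sub-Gaussian conditionally on everything that precedes it.

The selected action may also deliver one extra independent sample. Our algorithms ignore this sample and our lower bounds allow it. The model therefore covers the three cases of Lamprier et al. (2018):

- **Case 1:** all actions deliver at every step ($p_i=1$).
- **Case 2:** actions deliver at random (arbitrary $p_i$).
- **Case 3:** only the selected action delivers ($p_i=0$).

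As in that paper, $\|x_{i,t}\|\le L$ and $\|\beta\|\le S$. We take $L=S=R=1$. For other values, rescaling multiplies our upper bounds by $\max(R,LS)$ and our lower bounds by $\min(R,LS)$. Until Section 3.4, the agent knows $T$ and the $p_i$. The letters $c,C$ denote positive universal constants that may change from line to line, and $\|x\|_V^2=x^\top Vx$.

Besides (1), we use the number $\Gamma>0$ defined by

$$\Gamma=\sum_i e^{-\bar p_i\Gamma},\qquad \bar p_i=\min(p_i,1/d). \tag{2}$$

**Proposition 1.** *The numbers $H$ and $\Gamma$ are well defined, and $1/2\le H\le\Gamma\le H+d\log(1+K/d)$. If all $p_i$ are zero, then $H=K$. If all $p_i$ equal $p>0$, then*

$$\frac{\log(1+pK)}{2p}\le H\le\frac{\log(1+pK)}{p}.$$

**Proof** The map $h\mapsto h-\sum_ie^{-p_ih}$ is increasing, unbounded, and negative at $1/2$. It is also increasing in each $p_i$. This gives existence, uniqueness and $1/2\le H\le\Gamma$.

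For a common $p$, the number $y=pH$ solves $ye^y=pK$. The displayed bounds follow from $e^y-1\le ye^y\le e^{2y}-1$.

Finally, let $H'=Ke^{-H'/d}$, so that $H'\le d\log(1+K/d)$. Then $\sum_ie^{-\bar p_i(H+H')}\le\sum_ie^{-p_iH}+Ke^{-H'/d}=H+H'$, and hence $\Gamma\le H+H'$. ∎

### 3.1. Reward Estimators

We build the estimators in a slightly larger **generic model**, which later proofs need. In it, the delivery probabilities $p_{i,t}$ may depend on the past and are known to the agent. The mean rewards $f_{i,t}\in[-1,1]$ may also depend on the past, provided that $f_{i,t}=\mu_i^\top\beta$ whenever $p_{i,t}>0$. We write $\mathbb E_t$ for the expectation given steps $1,\dots,t-1$, and often omit the index $t$.

Fix parameters $\rho_i\in(0,1]$. At the start of a step, the agent holds a distribution $q$ with full support and, for each action, a *probe* $b_i$ in the unit ball of $\mathbb R^d$. It draws $i_t\sim q$ without looking at the current samples. Put

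$$\phi_i=(1,b_i),\qquad a_i=q_i+\rho_i,\qquad \mathcal L=\{i:\ q_i\le\rho_i\le\min(p_{i,t},1/d)\}.$$

Actions in $\mathcal L$ share information, and the others are estimated individually. Let $M=\sum_{j\in\mathcal L}q_j\phi_j\phi_j^\top$, with pseudo-inverse $M^\dagger$, and define

$$P_{ij}=\begin{cases}q_j\,\phi_i^\top M^\dagger\phi_j& i,j\in\mathcal L,\\ \mathbf 1\{i=j\}&\text{otherwise,}\end{cases}\qquad X_j=\begin{cases}x_{j,t}/p_{j,t}& j\in\mathcal L\cap\mathcal O_t,\\ 0&\text{otherwise.}\end{cases}$$

The estimator of action $i$ and its second-moment bound are

$$w_i=\Big(\frac{P_{i,i_t}\,r_t}{q_{i_t}},\ \ X_i-\sum_jP_{ij}X_j\Big)\in\mathbb R^{1+d},\qquad V_i=\frac{6P_{ii}}{q_i}+\frac4{a_i}. \tag{3}$$

The first coordinate of $w_i$ is the least-squares estimator of adversarial linear bandits (Dani et al., 2007), with the probes in place of the features. The other coordinates estimate the part of the profile that this regression misses, in the spirit of doubly robust estimation (Dudík et al., 2011).

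**Proposition 2.** *Let $\theta=(1,\beta)$ and $m_t=\sum_i\rho_i\mathbf 1\{\rho_i>\min(p_{i,t},1/d)\}$. Then:*

1. $\mathbb E_t[\theta^\top w_i]=f_{i,t}$ *for every $i$;*
2. $\sum_iq_i\,\phi_i^\top w_i=r_t$;
3. $\mathbb E_t\|w_i\|^2\le V_i$ *for every $i$;*
4. $\sum_iq_ia_iV_i\le40+6m_t$.

**Proof** Put $\ell_i=P_{ii}/q_i$. For $i\in\mathcal L$, the vector $\phi_i$ lies in the range of $M$. Hence, for all $i,j$,

$$q_iP_{ij}=q_jP_{ji},\qquad\sum_jP_{ij}\phi_j=\phi_i,\qquad\sum_j\frac{P_{ij}^2}{q_j}=\ell_i,\qquad\sum_{i\in\mathcal L}P_{ii}\le d+1 .$$

(1) The first coordinate of $w_i$ has mean $\sum_jP_{ij}f_{j,t}$. For $i\in\mathcal L$, the other coordinates contribute $f_{i,t}-\sum_jP_{ij}f_{j,t}$. For $i\notin\mathcal L$, they vanish and the first mean is $f_{i,t}$.

(2) The first two identities give $\sum_iq_iP_{ij}\phi_i=q_j\phi_j$. So the first coordinates contribute $r_t$, and the coefficient of each $X_j$ is $q_jb_j-\sum_iq_iP_{ij}b_i=0$.

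(3) The reward has conditional second moment at most 2, so the first coordinate has second moment at most $2\ell_i$. This settles $i\notin\mathcal L$. For $i\in\mathcal L$ we have $\mathbb E_t\|X_i\|^2\le1/\rho_i\le2/a_i$. By independence, Cauchy–Schwarz, and $q_j\le p_{j,t}$ on $\mathcal L$,

$$\mathbb E_t\Big\|\sum_jP_{ij}X_j\Big\|^2\le\Big(\sum_j|P_{ij}|\Big)^2+\sum_{j\in\mathcal L}\frac{P_{ij}^2}{p_{j,t}}\le2\ell_i .$$

Thus $\mathbb E_t\|w_i\|^2\le2\ell_i+4/a_i+4\ell_i$.

(4) The sum equals $4+6\sum_ia_iP_{ii}$. On $\mathcal L$ we have $a_i\le2/d$, so these actions contribute at most 4 to $\sum_ia_iP_{ii}$. Any other action has $\rho_i<q_i$ or is counted in $m_t$, so the others contribute at most $2+m_t$. ∎

By item 1, $\theta^\top w_i$ is an unbiased reward estimate, but the agent cannot compute it. It uses $\phi_i^\top w_i$ instead, and moves each probe by online gradient ascent (Zinkevich, 2003). Over time, every action then collects almost as much as it would with the true $\theta$. By item 2, this optimism costs nothing on average under $q$.

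### 3.2. SampLinProj

> **Algorithm 1: SampLinProj**
>
> Parameters: $\varepsilon\in(0,1/40]$ and $\rho_1,\dots,\rho_K\in(0,1]$. Initially $s_i=0$ and $b_i=0$ for all $i$.
>
> For $t=1,\dots,T$:
>
> 1. Set $q_i=\rho_i/(e^{\rho_i(\nu-s_i)}-1)$, where $\nu>\max_is_i$ is the unique value for which $\sum_iq_i=1$.
> 2. Draw $i_t\sim q$ and receive $r_t$. Compute $w_i$ and $V_i$ by (3).
> 3. For each $i$, set $\tau_i=1/(20\varepsilon a_i)$, $\ \tilde w_i=w_i\mathbf 1\{\|w_i\|\le\tau_i\}$ and $B_i=3\min\{V_i/\tau_i,\tau_i\}$.
> 4. Add $\varepsilon(\phi_i^\top\tilde w_i+B_i)$ to each score $s_i$.
> 5. Add $\varepsilon\rho_i$ times the last $d$ coordinates of $\tilde w_i$ to each probe $b_i$, and project it onto the unit ball.

A step requires $O(Kd^2+d^3)$ operations and the solution of one monotone scalar equation.

The normalization in line 1 follows Audibert and Bubeck (2009). The weights behave like exponential weights when $q_i\ll\rho_i$ and like log-barrier weights when $q_i\gg\rho_i$; Bubeck et al. (2018) use a different hybrid of the two. The bonus $B_i$ plays the same role as in Exp3.P (Auer et al., 2002). The analysis uses the potential

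$$\Phi(s)=\min_{\nu>\max_is_i}\Big\{\nu-\sum_i\log\big(1-e^{-\rho_i(\nu-s_i)}\big)\Big\}\ \ge\ \max_is_i , \tag{4}$$

whose minimizer is the value $\nu$ of line 1.

### 3.3. Regret

**Proposition 3 (Generic bound).** *Consider the generic model and let $D=\max_i1/\rho_i$. For each fixed action $k$, SampLinProj satisfies*

$$\sum_{t=1}^T(f_{k,t}-f_{i_t,t})\le\frac{\Phi(0)+D}{\varepsilon}+C\varepsilon\sum_{t=1}^T(1+m_t)+Z,$$

*where $\mathbb E\,e^{\varepsilon Z/(3D)}\le1$. In particular $\mathbb EZ\le0$, and $Z\le3D\log(1/\delta)/\varepsilon$ with probability at least $1-\delta$.*

**Proof** See Appendix A.1. ∎

We now return to constant delivery probabilities and tune the parameters.

**Proposition 4 (Tuned bound).** *For $\delta\in(0,1]$, take*

$$\rho_i=\max\Big\{\bar p_i,\frac1{2\Gamma}\Big\},\qquad\Gamma_\delta=\Gamma+D\log\frac1\delta,\qquad\varepsilon=\frac1{40}\min\Big\{1,\sqrt{\Gamma_\delta/T}\Big\}.$$

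*Then $\hat R_T\le C\sqrt{\Gamma_\delta T}$ with probability at least $1-\delta$. The choice $\delta=1$ gives $\mathbb E\hat R_T\le C\sqrt{\Gamma T}$.*

**Proof** If $T<\Gamma_\delta$, use $\hat R_T\le2T$. Otherwise, take $\nu=2\Gamma$ in (4). Since $2\Gamma\rho_i\ge1$ and $-\log(1-y)\le2y$ on $[0,1/2]$, we get $\Phi(0)\le2\Gamma+2\sum_ie^{-\bar p_i\Gamma}=4\Gamma$. By (2), at most $\sqrt e\,\Gamma$ actions have $\bar p_i<1/(2\Gamma)$, so $m_t\le1$. Also $D\le2\Gamma$. Now apply Proposition 3. ∎

For a common $p>0$, put $D_p=\max(d,1/p)$. Propositions 1 and 4 give, with probability at least $1-\delta$,

$$\hat R_T\le C\sqrt{D_p\,T\,\log\frac{1+K/D_p}{\delta}} . \tag{5}$$

When $K$ is more than exponential in $d$, the term $d\log(1+K/d)$ should be replaced by $d^2$. We achieve this by merging all frequently observed actions into a single action of SampLinProj.

**Proposition 5 (Many actions).** *There is a policy with $\mathbb E\hat R_T\le C\sqrt{(d^2+H)T}$.*

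**Proof** See Appendix A.2. ∎

**Proposition 6 (Lower bounds).** *For every policy, there is an instance with $\mathbb E\hat R_T\ge c\min\{T,\sqrt{HT}\}$ and an instance with $\mathbb E\hat R_T\ge c\min\{T,\sqrt{\Lambda T}\}$.*

**Proof** See Appendix A.3. ∎

Let $\mathfrak R_T$ be the infimum over policies of the supremum of $\mathbb E\hat R_T$ over instances with given $d$, $K$ and $p_1,\dots,p_K$.

**Theorem 7 (Minimax regret).** *For all $d\ge1$, $K\ge2$, $T\ge1$ and $p_1,\dots,p_K\in[0,1]$,*

$$c\min\big\{T,\sqrt{(\Lambda+H)T}\big\}\ \le\ \mathfrak R_T\ \le\ C\min\big\{T,\sqrt{(\Lambda+H)T}\big\}.$$

**Proof** The lower bound follows from Proposition 6. For the upper bound, use Propositions 1 and 4 if $\log(1+K/d)\le d$, and Proposition 5 otherwise. In both cases $\hat R_T\le2T$. ∎

The three delivery settings compare as follows. We omit constants and the cap at $T$.

| Setting | Lamprier et al. (2018) | Minimax regret |
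|---|---|---|
| Case 1 | $d\log(T/\delta)\sqrt{T\log T}$ | $\sqrt{(\Lambda+\log K)T}$ |
| Case 2, common $p$ | $d\log(T/\delta)\sqrt{T\log(T)/p}$ | $\sqrt{(\Lambda+\log(1+pK)/p)T}$ |
| Case 2, unequal $p_i$ | no explicit rate | $\sqrt{(\Lambda+H)T}$ |
| Case 3 | $d\log(T/\delta)\sqrt{TK\log(T/K)}$ | $\sqrt{KT}$ |

The earlier bounds for Cases 1 and 2 do not display $K$. They cannot hold uniformly in $K$, because Theorem 7 gives linear regret when $d=p=1$ and $K\ge e^T$. For $T\ge K$, which SampLinUCB needs to finish its initialization, (5) improves them by a factor of order at least $\min\{d,\sqrt{d/p}\}\log T$.

The gain over the other methods of Section 2 is also polynomial. Take $p=1/d$ and $K=d^2$. Up to logarithms, the SampLinUCB bound is $d^{3/2}\sqrt T$, while MOSS and the misspecification route both give $d\sqrt T$. The minimax regret is of order $\sqrt{dT\log d}$, as if the profiles were known. In Case 3, by contrast, the theorem shows that MOSS is already optimal, even for $d=1$.

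### 3.4. Extension to Unknown Delivery Probabilities and Horizon

SampLinUCB needs neither $T$ nor the $p_i$. SampLinProj can also do without them, by storing samples and replaying them at rates of its own choice.

**Proposition 8.** *Suppose that the reward noise of each action at each step is independent of earlier steps. There is a policy that knows neither $T$ nor the $p_i$ and satisfies $\mathbb E\hat R_T\le C\sqrt{\Gamma T}$ for all $T$.*

**Proof** See Appendix A.4. ∎

By Proposition 1 and Theorem 7, this policy has the minimax order whenever $\log(1+K/d)\le d$.

## 4. Conclusion

We have determined the minimax regret of the profile-based bandit up to universal constants. Not knowing the profiles adds the dimension-free term $\sqrt{HT}$ to the regret of the linear bandit. We have not optimized the constants or tested the algorithm empirically. We leave open the exact dependence on the ratio $R/(LS)$, the multiple-plays setting, and optimal adaptation to unknown $p_i$ when $K$ is more than exponential in $d$.

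## Appendix A. Proofs

### A.1. Proof of Proposition 3

Since $a_i\le2$, we have $\tau_i\ge1$ and $V_i\ge2$. Put $\lambda=\varepsilon/D$, so that $\lambda\le\varepsilon\rho_i\le1/(20\tau_i)$ for all $i$. We use $e^y\le1+y+y^2$ for $y\le1$, the bounds $\|\theta\|,\|\phi_i\|\le\sqrt2$, and

$$\mathbb E_t\|w_i-\tilde w_i\|\le V_i/\tau_i, \tag{6}$$

which follows from Proposition 2(3).

**Lemma 1.** *Let $q$ be the distribution associated with $s$. If $a_i|u_i|\le1/4$ for all $i$, then $\Phi(s+u)-\Phi(s)\le\sum_iq_i(u_i+2a_iu_i^2)$.*

**Proof** Let $\nu$ be the minimizer for $s$, and put $y_i=(q_i/\rho_i)(e^{\rho_iu_i}-1)$. Then $|y_i-q_iu_i|\le q_i\rho_iu_i^2$, so $|y_i|\le\frac54q_i|u_i|<\frac12$. The definition of $q_i$ gives

$$1-e^{-\rho_i(\nu-s_i-u_i)}=\big(1-e^{-\rho_i(\nu-s_i)}\big)(1-y_i)>0 .$$

So $\nu$ is feasible for $s+u$, and $\Phi(s+u)-\Phi(s)\le-\sum_i\log(1-y_i)\le\sum_i(y_i+y_i^2)$. Each term is at most $q_iu_i+q_i\rho_iu_i^2+2q_i^2u_i^2$. ∎

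*The score of action $k$.* Put $\gamma=\varepsilon\rho_k$. Projection onto the unit ball does not increase the distance to $\beta$, so

$$\|b_{k,t+1}-\beta\|^2\le\|b_{k,t}-\beta\|^2-2\gamma(\theta-\phi_{k,t})^\top\tilde w_{k,t}+\gamma^2\|\tilde w_{k,t}\|^2 .$$

Define $\xi_t=f_{k,t}-\theta^\top\tilde w_{k,t}+\frac\gamma2\|\tilde w_{k,t}\|^2$ and $Z_1=\sum_t(\xi_t-B_{k,t})$. Summing over $t$ shows that the final score satisfies

$$\frac{s_k}{\varepsilon}\ge\sum_tf_{k,t}-\frac1{2\gamma}-Z_1. \tag{7}$$

We claim that $\mathbb E_te^{\gamma(\xi_t-B_k)}\le1$. We have $|\xi_t|\le1+1.5\|\tilde w_k\|\le2.5\tau_k$. If $V_k\ge\tau_k^2$, then $B_k=3\tau_k\ge\xi_t$ and the claim is immediate.

Otherwise $B_k=3V_k/\tau_k$. Proposition 2(1) and (6) give $\mathbb E_t\xi_t\le1.5V_k/\tau_k$. Also $\mathbb E_t\xi_t^2\le2+4.5V_k\le6V_k$. Hence $\mathbb E_t\xi_t+\gamma\mathbb E_t\xi_t^2\le B_k$, and the claim follows because $\gamma|\xi_t|\le1$.

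Thus $\mathbb Ee^{\gamma Z_1}\le1$. Since $\lambda\le\gamma$, Jensen's inequality gives $\mathbb Ee^{\lambda Z_1}\le1$.

*The potential.* Put $z_i=\phi_i^\top\tilde w_i+B_i$. Then $|z_i|\le5\tau_i$, so Lemma 1 applies to $u_i=\varepsilon z_i$. It shows that $\Phi$ increases by at most $\varepsilon\sum_iq_iY_i$, where

$$Y_i=z_i+\frac{z_i^2}{10\tau_i}.$$

Since $B_i\le3\sqrt{V_i}$, we have $\mathbb E_tz_i^2\le20V_i$. Moreover $|Y_i|\le1.5|z_i|$, so $\lambda|Y_i|\le1$. With (6), this gives

$$\mathbb E_tY_i+\lambda\mathbb E_tY_i^2\le\mathbb E_t[\phi_i^\top w_i]+\Big(\sqrt2+3+2+\frac94\Big)\frac{V_i}{\tau_i}\le\mathbb E_t[\phi_i^\top w_i]+180\varepsilon a_iV_i .$$

Let $\bar f_t=\sum_iq_if_{i,t}=\mathbb E_tr_t$. By convexity and items 2 and 4 of Proposition 2,

$$\mathbb E_te^{\lambda\sum_iq_iY_i}\le\sum_iq_i\mathbb E_te^{\lambda Y_i}\le\exp\big(\lambda[\bar f_t+180\varepsilon(40+6m_t)]\big).$$

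Let $Z_2$ be the sum over $t$ of $\sum_iq_iY_i$ minus the term in square brackets. Then $\mathbb Ee^{\lambda Z_2}\le1$, and (4) gives

$$\frac{s_k}{\varepsilon}\le\frac{\Phi(0)}\varepsilon+\sum_t\bar f_t+180\varepsilon\sum_t(40+6m_t)+Z_2. \tag{8}$$

*Conclusion.* Let $Z_3=\sum_t(\bar f_t-f_{i_t,t}-\varepsilon/2)$. Hoeffding's lemma and $\lambda\le\varepsilon$ give $\mathbb Ee^{\lambda Z_3}\le1$. Combining (7) and (8) proves the stated inequality with $Z=Z_1+Z_2+Z_3$. By convexity, $\mathbb Ee^{\lambda Z/3}\le1$. ∎

### A.2. Proof of Proposition 5

Let $G=d^2+H$ and $\mathcal K_+=\{i:p_i>1/d\}$. If $\mathcal K_+$ is empty, then $\Gamma=H$ and Proposition 4 applies. If $T\le G$, the claim is trivial. We assume that neither holds.

We use the vector Bernstein inequality (Pinelis, 1994). If $\zeta_1,\dots,\zeta_n$ are independent centered random vectors in a Euclidean space, with $\|\zeta_t\|\le b$ and $\mathbb E\|\zeta_t\|^2\le v$, then

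$$\mathbb P\Big(\Big\|\frac1n\sum_t\zeta_t\Big\|\ge\alpha\Big)\le2\exp\Big(-\frac{n\alpha^2}{2v+2b\alpha/3}\Big).$$

**Lemma 2.** *Let $A\subseteq\mathcal K_+$ be nonempty and $\alpha,\delta\in(0,1]$. There is a procedure that plays only actions of $A$, lasts at most $CG\alpha^{-2}\log(e/\delta)$ steps, and returns estimates with $\max_{i\in A}|\hat f_i-f_i|\le\alpha$ with probability at least $1-\delta$.*

**Proof** It suffices to reach accuracy $73\alpha$ with probability $3/4$ in $CG/\alpha^2$ steps, whatever the past. One then rescales $\alpha$ and takes coordinatewise medians over $O(\log(e/\delta))$ repetitions.

*Two profile estimates.* Play any action of $A$ during two batches of $n=\lceil40G/\alpha^2\rceil$ steps. Let $\hat x_i$ and $\check x_i$ be the averages of $x_{i,t}\mathbf 1\{i\in\mathcal O_t\}/p_i$ over the first and the second batch. Then

$$\mathbb E\|\check x_i-\mu_i\|^2\le d/n\le\alpha^2/d. \tag{9}$$

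Apply Bernstein's inequality with $b=2/p_i$ and $v=1/p_i$. Since $p_iG\ge G/d\ge\sqrt G$, each estimate has error above $\alpha$ with probability at most $2e^{-10p_iG}\le2e^{-p_iH}e^{-9\sqrt G}$. By (1), the event $\mathcal E$ that all errors are at most $\alpha$ has probability at least $1-4Ge^{-9\sqrt G}\ge0.99$.

*A first design.* We use the local search for volumetric spanners of Bhaskara et al. (2023). Choose a multiset $J_0$ of $2d$ actions of $A$ such that no single exchange doubles the determinant of

$$U=\alpha^2I+\sum_{j\in J_0}\hat x_j\hat x_j^\top.$$

Some $j\in J_0$ has $\|\hat x_j\|^2_{U^{-1}}\le1/2$. Removing it leaves a matrix $U'\preceq U$ with $\det U'\ge\frac12\det U$. For all $i\in A$ we have $\det U'\,(1+\|\hat x_i\|^2_{U'^{-1}})\le2\det U$, and hence $\|\hat x_i\|_{U^{-1}}^2\le3$.

*Repairing the design.* The choice of $J_0$ may favor actions with large errors, so we switch to the second estimates. Start from $J=J_0$ and maintain $V=\alpha^2I+\sum_{j\in J}\check x_j\check x_j^\top$, with initial value $V_0$. While some $i\in A\setminus J$ has $\|\hat x_i\|_{V^{-1}}>3$, add the first such $i$ to $J$. Stop in any case after $21d$ additions.

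On $\mathcal E$ this limit is not reached. Indeed $\|\hat x_i-\check x_i\|_{V^{-1}}\le2$, so each addition at least doubles $\det V$. Put

$$W=V_0+\sum_{j\in J_0}(\hat x_j-\check x_j)(\hat x_j-\check x_j)^\top .$$

Then $\log(\det W/\det V_0)\le\operatorname{tr}(V_0^{-1}(W-V_0))\le8d$. Also $U\preceq2W$, so $\|\check x_i\|_{W^{-1}}\le\sqrt6+2<5$ for all $i\in A$. After $k$ additions, the trace–determinant inequality gives

$$2^k\le\frac{\det V}{\det V_0}\le e^{8d}(1+25k/d)^d,$$

which is false for $k=21d$. Actions in $J$ satisfy $\|\check x_i\|_{V^{-1}}\le1$. So on $\mathcal E$ the final matrix satisfies $\|\hat x_i\|_{V^{-1}}\le3$ for every $i\in A$.

*Regression.* Play each element $j$ of $J$ for $\lceil d/\alpha^2\rceil$ steps, and let $\bar r_j$ be its average reward. Return $\hat f_i=\hat x_i^\top\hat\beta$, where $\hat\beta=V^{-1}\sum_{j\in J}\check x_j\bar r_j$. With $e_j=\bar r_j-\check x_j^\top\beta$,

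$$\|\hat\beta-\beta\|_V=\Big\|\sum_{j\in J}\check x_je_j-\alpha^2\beta\Big\|_{V^{-1}}\le\Big(\sum_{j\in J}e_j^2\Big)^{1/2}+\alpha .$$

Each action enters $J$ before its second estimate is inspected. The second estimates are independent of each other and of the first batch, so (9) applies to each selected action. Since $|J|\le23d$,

$$\mathbb E\sum_{j\in J}e_j^2\le23d\cdot\frac{4\alpha^2}d=92\alpha^2 .$$

By Markov's inequality, the sum is at most $(23\alpha)^2$ with probability at least $0.8$. If this event and $\mathcal E$ both hold, then $|\hat f_i-f_i|\le3\cdot24\alpha+\alpha=73\alpha$ for all $i\in A$. The procedure lasts at most $2n+23d\lceil d/\alpha^2\rceil\le CG/\alpha^2$ steps. ∎

*A policy for $\mathcal K_+$.* We run phased elimination with the confidence schedule of Wang (2026). Let

$$k^\star=\lceil\tfrac12\log_2(T/G)\rceil,\qquad\alpha_k=2^{-k},\qquad\delta_k=4^{k-k^\star-1},\qquad A_1=\mathcal K_+ .$$

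Phase $k\le k^\star$ applies Lemma 2 to $(A_k,\alpha_k,\delta_k)$. It keeps in $A_{k+1}$ the actions whose estimate is within $2\alpha_k$ of the largest. Phase $k^\star+1$ plays an action of $A_{k^\star+1}$ forever.

Let $f_+=\max_{i\in\mathcal K_+}f_i$. If all phases before $k$ reach their accuracy, then $A_k$ contains a maximizer, and all its actions have $f_i\ge f_+-8\alpha_k$. Put $\omega=8\alpha_k$ if $k$ is the first phase that fails, and $\omega=0$ if none fails. The sets are nested, so every action $i$ played in any phase $k$ satisfies

$$f_i+8\alpha_k\ge f_+-\omega,\qquad\text{where}\quad\mathbb E\omega\le\sum_{k\le k^\star}8\alpha_k\delta_k\le4\sqrt{G/T}. \tag{10}$$

Call $8\alpha_k$ the *premium* of a step in phase $k$. The premiums of the first $T$ steps sum to at most

$$C\sum_{k\le k^\star}G\,2^k(k^\star-k+1)+8T\alpha_{k^\star+1}\le C\sqrt{GT}. \tag{11}$$

*The combined policy.* Run SampLinProj on $\mathcal K\setminus\mathcal K_+$ together with one new action $0$, for which $p_0=0$. When action $0$ is drawn, advance the policy above by one step and report its reward plus its premium. Divide all reported rewards by 5.

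The inner policy uses only the steps at which it is called, and neither policy looks at the current samples before acting. So the inner policy faces the original problem on $\mathcal K_+$, and (10) and (11) hold. The mean of action $0$ is determined by the past and lies in $[-1,1]$ after scaling. So the outer policy faces the generic model with parameter $\beta/5$.

The outer value of $\Gamma$ lies in $[1,H+1]$, because $1+\sum_{i\notin\mathcal K_+}e^{-p_i(H+1)}\le H+1$. With the tuning of Proposition 4 for $\delta=1$, Proposition 3 bounds the expected regret in reported rewards by $C\sqrt{GT}$ against any fixed action.

If an optimal action lies outside $\mathcal K_+$, compare with it. Otherwise compare with action $0$, which by (10) loses at most $T\,\mathbb E\omega\le4\sqrt{GT}$. In both cases, (11) bounds the cost of removing the premiums. ∎

### A.3. Proof of Proposition 6

All rewards below have standard Gaussian noise, and $\mathbf e_1,\dots,\mathbf e_d$ is the canonical basis.

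A regret of $\sqrt T/4$ is always unavoidable. Take noiseless profiles $\mu_1=\mathbf e_1$ and $\mu_i=-\mathbf e_1$ for $i\ge2$, with $\beta=\pm\mathbf e_1/(2\sqrt T)$. The two laws have Kullback–Leibler divergence $1/2$, hence total variation at most $1/2$. The two expected regrets therefore sum to at least $\sqrt T/2$.

#### A.3.1. The term $H$

Let $h=\min\{T,H/219\}$. By the preceding paragraph we may assume $h\ge4$. Put $\Delta=\sqrt{h/T}$ and $m=\lceil T/h\rceil$, so that $m\le2T/h\le T/2$.

Take $\beta=\mathbf e_1$ and samples in $\{\pm\mathbf e_1\}$. Under $\mathbb P_0$ all profiles are zero. Under $\mathbb P_i$, action $i$ has profile $\Delta\mathbf e_1$ and the others have profile zero. Let $E_i$ be the event that action $i$ is played at least $m$ times. Then $\sum_i\mathbb P_0(E_i)\le T/m\le h$.

Generate in advance the successive rewards and extra samples of every action. The event $E_i$ is determined by:

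- the internal randomness of the agent and the data of the other actions;
- the random deliveries of action $i$ over the $T$ steps;
- the first $m$ rewards and the first $m$ extra samples of action $i$.

On these variables, the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ has second moment

$$(1+p_i\Delta^2)^T\,e^{m\Delta^2}(1+\Delta^2)^m\le e^{p_ih+4}$$

under $\mathbb P_0$. By Cauchy–Schwarz, $\mathbb P_i(E_i)^2\le e^{p_ih+4}\mathbb P_0(E_i)$. If $\mathbb P_i(E_i)\ge1/2$ held for all $i$, we would get

$$H\le\sum_ie^{-p_ih}\le4e^4h<219h\le H,$$

a contradiction. So $\mathbb P_i(E_i)<1/2$ for some $i$. The expected regret under this $\mathbb P_i$ is at least $\Delta T/4=\sqrt{hT}/4$.

#### A.3.2. The term $\Lambda$

Here the samples are noiseless, and the profiles may be given to the agent. Bounds of this order are known for linear bandits (Section 2). We include a proof because we need every horizon under the unit-norm constraints.

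First let $k=\min(K,d)$. Take $\mu_i=\mathbf e_i$ for $i\le k$ and $\mu_i=0$ otherwise. Let $\beta=0$ under $\mathbb P_0$ and $\beta=\Delta\mathbf e_i$ under $\mathbb P_i$, for $i\le k$. The samples carry no information, so the argument of A.3.1 applies with $p_i$ replaced by $0$ and $H$ by $k$. It gives the bound $c\min\{T,\sqrt{kT}\}$.

Now put $y=\min\{\log(K/d),\,d/400\}$. If $y<3$, then $\Lambda\le Ck$ and the last bound suffices. It also suffices if $y\ge3$ and $T\le d$. So assume $y\ge3$ and $T>d$. Then $d\ge1200$, $dy\ge c\Lambda$, and $N=\lceil de^y\rceil\le K$. Let $\mathcal M$ be the set of symmetric matrices with $0\preceq M\preceq I$ and $\operatorname{tr}M\le y$.

**Lemma 3.** *There are unit vectors $\mu_1,\dots,\mu_N$ such that, for every $M\in\mathcal M$, fewer than $d$ indices satisfy $\mu_i^\top M\mu_i\ge100y/d$.*

**Proof** We use two standard facts (Davidson and Szarek, 2001). A $d\times d$ standard Gaussian matrix has expected operator norm at most $2\sqrt d$. A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/2}$.

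Let $g_1,\dots,g_N$ be independent standard Gaussian vectors in $\mathbb R^d$. For a set $J$ of $d$ indices, let $G_J$ be the matrix with rows $g_i$, $i\in J$. The function $F_J=\sup_{M\in\mathcal M}\|G_JM^{1/2}\|_F$ is 1-Lipschitz in $G_J$ and is at most $\sqrt y\,\|G_J\|_{\rm op}$. Hence $\mathbb P(F_J\ge5\sqrt{dy})\le e^{-9dy/2}$. There are at most $(eN/d)^d\le e^{3dy}$ sets $J$.

The Chernoff bound gives $\mathbb P(\|g_i\|^2\le d/4)\le e^{-0.3d}$, and $N\le2de^{d/400}$. So with positive probability, all $F_J<5\sqrt{dy}$ and all $\|g_i\|^2>d/4$. The vectors $\mu_i=g_i/\|g_i\|$ then satisfy $\sum_{i\in J}\mu_i^\top M\mu_i<100y$ for every $J$ and every $M\in\mathcal M$. ∎

Use these profiles, and give profile zero to any remaining action. Under $\mathbb P_i$, let $\beta=\Delta\mu_i$, where $\Delta=\min\{1,\sqrt{dy/T}/160\}$. Write $v_t=\mu_{i_t}$ and $\gamma=y/(16T)\le1$.

*The reference law.* Consider the least-mean-squares predictor (see Cesa-Bianchi et al., 1996), defined by $\vartheta_1=0$ and $\vartheta_{t+1}=\vartheta_t+\gamma v_t(r_t-v_t^\top\vartheta_t)$. Under $\mathbb P_0$, draw $r_t$ from $\mathcal N(v_t^\top\vartheta_t,1)$. This law serves only for comparison and need not be a bandit instance. Define

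$$A_1=I,\qquad A_{t+1}=(I-\gamma v_tv_t^\top)A_t,\qquad M_t=\gamma\sum_{s\le t}A_s^\top v_sv_s^\top A_s .$$

For every vector $z$,

$$\|(I-\gamma v_tv_t^\top)z\|^2\le\|z\|^2-\gamma(v_t^\top z)^2. \tag{12}$$

Telescoping gives $M_T\preceq I$. Also $\|A_s\|_{\rm op}\le1$, so $\operatorname{tr}M_T\le\gamma T$. Thus $M_T\in\mathcal M$.

With $\bar v=\frac1T\sum_tv_t$, let

$$E_i=\{\mu_i^\top M_T\mu_i\ge100y/d\}\cup\{\mu_i^\top\bar v\ge1/2\}.$$

Apply Lemma 3 to $M_T$ and to $\bar v\bar v^\top$, noting that $100y/d\le1/4$. At most $2d$ of the events $E_i$ hold at once, so $\frac1N\sum_i\mathbb P_0(E_i)\le2e^{-y}$.

*The divergence.* Under $\mathbb P_i$ we have $\beta-\vartheta_t=A_t\beta-\zeta_t$, where $\zeta_1=0$ and $\zeta_{t+1}=(I-\gamma v_tv_t^\top)\zeta_t+\gamma v_t\eta_t$. In this paragraph, expectations are under $\mathbb P_i$. By (12),

$$\mathbb E\|\zeta_{t+1}\|^2\le\mathbb E\|\zeta_t\|^2-\gamma\,\mathbb E(v_t^\top\zeta_t)^2+\gamma^2,$$

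so $\mathbb E\sum_t(v_t^\top\zeta_t)^2\le\gamma T=y/16$.

The indicator $I_t=\mathbf 1\{\mu_i^\top M_t\mu_i<100y/d\}$ is nonincreasing in $t$ and is known before $r_t$ is drawn. Let $\mathbb Q_i$ draw $r_t$ as $\mathbb P_i$ does while $I_t=1$, and as $\mathbb P_0$ does afterwards. No switch occurs outside $E_i$, so $\mathbb Q_i(E_i)=\mathbb P_i(E_i)$. The two laws agree until the switch, so the chain rule gives

$$\mathrm{KL}(\mathbb Q_i\|\mathbb P_0)=\frac12\mathbb E\sum_tI_t\big(v_t^\top(A_t\beta-\zeta_t)\big)^2\le\frac{100y\Delta^2}{d\gamma}+\frac y{16}\le\frac y8 .$$

*Conclusion.* The binary divergence satisfies $\mathrm{kl}(a,b)\ge a\log(1/b)-\log2$. Data processing and convexity then give

$$\frac1N\sum_i\mathbb P_i(E_i)\le\frac{y/8+\log2}{y-\log2}<\frac12 .$$

Outside $E_i$, the regret under $\mathbb P_i$ is $\Delta T(1-\mu_i^\top\bar v)\ge\Delta T/2$. So for some $i$ the expected regret is at least $\Delta T/4\ge c\min\{T,\sqrt{\Lambda T}\}$. ∎

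### A.4. Proof of Proposition 8

Play arbitrarily at step 1. For $n=1,2,4,\dots$, treat steps $n+1,\dots,2n$ as one epoch. Let $n_i$ be the number of random deliveries of action $i$ in the first $n$ steps. Put $\hat p_i=n_i/(4n)$ and $\pi_i=\min(\hat p_i,1/d)$, and let $\hat\Gamma$ solve $\hat\Gamma=\sum_ie^{-\pi_i\hat\Gamma}$.

Restart SampLinProj with the tuning of Proposition 4 for the probabilities $\hat p_i$, the horizon $n$ and $\delta=1$. Feed it only the samples stored during the first $n$ steps. At each step, each action $i$ independently releases its next stored sample with probability $\hat p_i$. Once its $n_i$ samples are used, set $p_{i,t}=0$.

Given the counts, the stored samples are independent with means $\mu_i$. The epoch is therefore an instance of the generic model, for the filtration generated by the counts and by what the restarted algorithm has seen.

*Regret given the counts.* If $\hat\Gamma>n$, the epoch costs at most $2n\le2\sqrt{\hat\Gamma n}$. Suppose $\hat\Gamma\le n$. By the Chernoff bound, action $i$ runs out of samples with probability at most $e^{(e-1)n_i/4-n_i}\le e^{-2n\pi_i}$. As in Proposition 4, the actions with $\pi_i<1/(2\hat\Gamma)$ contribute at most 1 to $m_t$. The others contribute $\pi_i$, and only after running out. So the conditional mean of $m_t$ is at most

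$$1+\sum_i\pi_ie^{-2n\pi_i}\le1+\frac1n\sum_ie^{-n\pi_i}\le1+\frac{\hat\Gamma}n\le2 .$$

Proposition 3 now bounds the conditional expected regret of the epoch by $C\sqrt{\hat\Gamma n}$.

*Averaging over the counts.* Suppose $n\ge2\Gamma$. The count $n_i$ is binomial with parameters $(n,p_i)$, so

$$\mathbb Ee^{-8\Gamma\hat p_i}\le\exp\big(-np_i(1-e^{-2\Gamma/n})\big)\le e^{-p_i\Gamma}.$$

Hence $\mathbb Ee^{-8\Gamma\pi_i}\le e^{-p_i\Gamma}+e^{-\Gamma/d}\le2e^{-\bar p_i\Gamma}$. The definition of $\hat\Gamma$ implies $\hat\Gamma\le8\Gamma+\sum_ie^{-8\Gamma\pi_i}$, so $\mathbb E\hat\Gamma\le10\Gamma$. By Jensen's inequality, the epoch costs at most $C\sqrt{\Gamma n}$ in expectation.

The same bound is trivial when $n<2\Gamma$. Summing over the epochs with $n<T$ completes the proof. ∎
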